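# The Cost of Reading a Neuro-RAM: Tight Tradeoffs between Neurons, Rounds and Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lynch, Musco and Parter showed that a stochastic spiking network with $O(\sqrt n)$ neurons can read any one of $n$ input bits in $O(\sqrt n)$ rounds. To read $k$ bits, they use $k$ copies of this *neuro-RAM*. We determine how much of this cost can be shared in their model, where the input is held fixed and each neuron sees only the spikes of the previous round.

We prove that a network with $N$ non-input neurons that answers $k$ reads in $t$ rounds satisfies $N^3t=\Omega(kn^2)$. For sizes between $\max\{k,\sqrt n\}$ and $\sqrt{kn}$ we give matching networks. They are optimal up to constant factors when one address lies in each of $k$ equal blocks of the input, and up to polylogarithmic factors for arbitrary addresses.

Our method also shows that, under any product distribution, two parties can simulate $t$ rounds of any such network with $O(N\sqrt t)$ bits of expected communication. Consequently, for $N$ between order $\sqrt n$ and order $n$, similarity testing with a $\sqrt n$ gap in Hamming distance takes $\Theta(n^2/N^2)$ rounds. Finally, a single read costs $\Theta\big(n^2/(N^2\log(2+N^2/n))\big)$ spikes, for $N$ between order $\sqrt n$ and $cn/\log n$ and running time at most $2^{cn/N}$, where $c>0$ is a constant.

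## 1 Introduction

A recurrent network can be much smaller than its input because it reuses its neurons. The usual way to limit this power is to unroll $N$ neurons and $t$ rounds into a circuit with $Nt$ gates. A bound on the size of that circuit ignores the fact that the network holds only $N$ bits between rounds. We show that this shortage of working memory determines the cost of reading the input.

**Spiking Neural Network (SNN) Model.** We use the model of Lynch, Musco and Parter [LMP17]. Neurons fire in synchronous rounds, each with a probability that is a sigmoid function of the weighted spikes it has just received. Every neuron is excitatory or inhibitory. The input firing pattern stays fixed throughout the computation. The *size* $N$ of a network is its number of non-input neurons, outputs included.

**Past Work: The Neuro-RAM.** The indexing problem asks for the bit of $X\in\{0,1\}^n$ at a given address. For $t\le\sqrt n$, the neuro-RAM of [LMP17] solves it with $O(n/t)$ neurons in $O(t)$ rounds. It stores each bucket of $t$ input bits in the potential of one neuron, and recovers the bits of the addressed bucket one at a time. The same paper proves $Nt=\Omega(n/\log^2n)$ by unrolling.

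**This Paper: Many Reads.** The applications in [LMP17], similarity testing and compression, sample many input bits and run many neuro-RAMs side by side. A single neuro-RAM already holds every bucket in some potential. One might therefore hope to decode all buckets at once, so that further reads cost almost nothing. We ask how far such sharing can go.

### 1.1 A Neuro-RAM for Many Reads

Throughout, $n$ and $k$ are powers of two and logarithms are base two.

**Definition 1 ($k$-Indexing).** Divide $X\in\{0,1\}^n$ into $k$ blocks of $n/k$ bits. Given $X$ and binary addresses $Y_1,\dots,Y_k\in\{0,\dots,n/k-1\}$, output, for each $i$, bit $Y_i$ of block $i$. In *unrestricted* $k$-indexing, each address may point anywhere in $X$.

Unrestricted $k$-indexing can be solved by $k$ neuro-RAMs with $O(k\sqrt n)$ neurons in total. For the block version, one neuro-RAM per block uses $O(\sqrt{kn})$ neurons. We study smaller networks than these.

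**Relation to Prior Work.** Size lower bounds for feedforward threshold circuits follow from VC dimension [Koi96] and from communication complexity [Nis93, ROS94]. As far as we know, the best earlier tradeoffs for our problems come from applying such bounds to the unrolled network. Both $k$-indexing and comparing a Hamming distance with a threshold have circuits with $O(n)$ gates, so that approach cannot give more than $Nt=\Omega(n)$. At $N=\Theta(\sqrt n)$, our bounds reach $Nt=\Omega(n^{3/2})$.

Hitron, Musco and Parter [HMP20] transfer streaming space bounds to SNNs. Those bounds use the fact that past inputs are no longer available, whereas here the whole input is present in every round. Spike counts have been studied for feedforward circuits [UDM06, UA21] and for recurrent simulations of automata [Ším14]. Wang [Wan26] bounds the firing rate needed to hold a given amount of information. Our spike bound uses the same counting idea, after showing how much information a neuro-RAM must hold and for how long.

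### 1.2 Our Contributions

#### 1.2.1 Efficient Networks for Many Reads

**Theorem 2 ($k$-Read Neuro-RAM).** Let $\ell$ be a power of two with $\max\{k,\sqrt n\}\le\ell\le\sqrt{kn}$. There is an SNN of size $O(\ell)$ that solves $k$-indexing on every input in $O(kn^2/\ell^3)$ rounds with high probability. The same holds for unrestricted $k$-indexing with both bounds multiplied by $\operatorname{polylog} n$.

Here "with high probability" (w.h.p.) means with failure probability at most $n^{-C}$, for any desired constant $C$. Section 3 gives the construction.

#### 1.2.2 Lower Bound for Many Reads

Our main result is that the cubic tradeoff of Theorem 2 is necessary.

**Theorem 3 (Lower Bound for $k$-Indexing).** Suppose an SNN of size $N$ outputs all $k$ requested bits in round $t$ with probability at least $2/3$, for uniformly random $X$ and $Y_1,\dots,Y_k$. Then
$$N^3t=\Omega(kn^2).$$

The bound also applies to networks that solve unrestricted $k$-indexing on every input, since we can fix the leading bits of each address.

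**Corollary 4.** For $k\le n^{3/4}$, the optimal size of an SNN that solves $k$-indexing in $O(\sqrt n)$ rounds is $\Theta(k^{1/3}\sqrt n)$.

#### 1.2.3 Applications to Similarity Testing and Spike Complexity

Suppose the input is split between two parties. A direct simulation makes one comparison for each neuron in each round. Most of these comparisons are unnecessary.

**Theorem 5 (Square-Root Simulation).** Consider an SNN of size $N$ with input $(X_1,X_2)$, a round $t\ge1$, and a product distribution $\mu=\mu_1\times\mu_2$. There is a public-coin protocol, in which Alice holds $X_1$ and Bob holds $X_2$, that samples the firing pattern of round $t$ exactly on every input in the support of $\mu$. Its expected communication, over $\mu$ and the coins, is at most $32N\sqrt t$ bits.

The *gap Hamming* problem is a fine-grained similarity test on $X_1,X_2\in\{0,1\}^n$. The output must be $0$ if the Hamming distance $d_H(X_1,X_2)$ is at most $n/2-\sqrt n$, and $1$ if it exceeds $n/2+\sqrt n$.

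**Theorem 6 (Fine-Grained Similarity Testing).** Any SNN of size $N$ that solves gap Hamming in $t$ rounds, with probability at least $2/3$ on each such input, has $N^2t=\Omega(n^2)$. Conversely, for every power of two $\ell\in[\sqrt n,n]$, an SNN of size $O(\ell)$ decides w.h.p. whether $d_H(X_1,X_2)>n/2$ in $O(n^2/\ell^2)$ rounds.

This lower bound does not cover the easier task, studied in [LMP17], of distinguishing equal patterns from far ones.

Our last result concerns the original indexing problem, $k=1$. We count the spikes of non-input neurons in rounds $1,\dots,t$.

**Theorem 7 (Spikes per Read).** There is a constant $c>0$ with the following property. If an SNN of size $N\le cn/\log n$ solves indexing in $t\le2^{cn/N}$ rounds with probability at least $2/3$ on uniformly random inputs, then its expected number of spikes on these inputs is
$$\Omega\left(\frac{n^2}{N^2\log(2+N^2/n)}\right).$$
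Conversely, for every power of two $\ell\in[\sqrt n,n/\log n]$, an SNN of size $O(\ell)$ solves indexing w.h.p. in $O(n/\ell)$ rounds with $O\big(n^2/(\ell^2\log(2+\ell^2/n))\big)$ spikes.

In particular, a polynomial-time neuro-RAM with $O(\sqrt n)$ neurons fires $\Omega(n)$ spikes to read one bit. Copying the entire input would take no more, up to a constant factor.

## 2 Computational Model and Preliminaries

### 2.1 Network Structure

An SNN has input, output and auxiliary neurons, real synaptic weights $w(u,v)$, and biases $b(v)\ge0$. Input neurons have no incoming synapses. The outgoing weights of a neuron are all nonnegative (excitatory) or all nonpositive (inhibitory). Inputs and outputs are excitatory. Our constructions obey these sign restrictions, and our lower bounds do not need them.

### 2.2 Network Dynamics

Write $v^r\in\{0,1\}$ for the state of neuron $v$ in round $r$. Inputs keep the same state in all rounds, and all other neurons are silent in round $0$. Given round $r-1$, each non-input neuron $v$ fires independently in round $r$ with probability
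$$\frac1{1+e^{-\operatorname{pot}(v,r)/\lambda}},\qquad\text{where}\quad \operatorname{pot}(v,r)=\sum_u w(u,v)\,u^{r-1}-b(v).$$
The output is read in a prescribed round $t$. Scaling all weights and biases is equivalent to changing the temperature $\lambda>0$, so in constructions we take $\lambda=1/\Theta(\log n)$.

### 2.3 Threshold Machines

We describe our networks in a more convenient form. A *threshold machine* has a register of bits, initially zero, and a feedforward circuit of threshold gates with integer weights and thresholds. In each *step*, the circuit computes the new register from the old register and the input, with one output gate per register bit. Weights on input bits must be nonnegative. All other weights may have either sign.

**Lemma 8 (Conversion to an SNN).** Suppose a threshold machine with $g$ gates and depth $\Delta$ runs for $T$ steps, where $g,T\le\operatorname{poly}(n)$, and outputs zeros on the all-zero input. Then an SNN of size $O(\Delta g)$ produces the same output w.h.p. in $O(\Delta T)$ rounds. If at most $a\ge1$ gates are on in each step, the SNN fires $O(\Delta aT)$ spikes w.h.p.

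The proof is in Appendix A.1. We often use the fact that one threshold gate can compute the conjunction of a linear inequality with any number of non-input literals, by giving the literals large weights.

## 3 The $k$-Read Neuro-RAM Network

Let $d=n/\ell$, and divide $X$ into $\ell$ *buckets* of $d$ consecutive bits. We use the successive decoding rule of [LMP17]. For a bucket with bits $x_0,\dots,x_{d-1}$, put
$$V=\sum_{j<d}2^{d-1-j}x_j,\qquad U_i=\sum_{j<i}2^{d-1-j}x_j.$$
Then
$$x_i=1\iff V-U_i-2^{d-1-i}\ge0.\tag{1}$$

Evaluating (1) takes one gate per bucket, which we call its *reader*. The expensive part is the *decoder*, which stores $U_i$ and needs about $d$ bits. With $O(\ell)$ neurons we can afford all $\ell$ readers, but only $\ell/d$ decoders. We therefore wire each decoder to several blocks and let it serve them in turn. To save spikes, a decoder may store each group of $h$ bits using one active register bit out of $O(2^h)$.

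**Lemma 9 (Shared Decoders).** Let $p\le k\le\ell$ be powers of two with $\sqrt n\le\ell\le n$. Let $d=n/\ell$, and let $h\in\{1,\dots,d\}$. A constant-depth threshold machine with $O(\ell+p2^hd/h)$ gates solves $k$-indexing in
$$O\big((k/p)(d+\log(\ell/k))\big)$$
steps. If $k=1$, then $O(d/h)$ gates are on in each step.

The wiring is given in Appendix A.2.

*Proof of Theorem 2.* Take $h=1$ and $p=\ell/d=\ell^2/n\le k$. The machine has $O(\ell)$ gates. Since $\ell/k\le d$, it takes $O(kd/p)=O(kn^2/\ell^3)$ steps. Apply Lemma 8. Unrestricted addresses are treated in Appendix A.3. ∎

For the upper bound in Corollary 4, let $\ell$ be the least power of two that is at least $k^{1/3}\sqrt n$, and take $h=1$ and $p=\min\{k,\ell^2/n\}$. Then $k\le\ell$ and $d=\Omega(n^{1/4})$, so Lemma 9 gives $O(d+kn^2/\ell^3)=O(\sqrt n)$ steps. The lower bound in the corollary is immediate from Theorem 3.

## 4 Lower Bound for Many Reads in Spiking Networks

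### 4.1 High Level Approach and Intuition

Each neuron sees $X$ through one fixed linear form. In each round it compares that form with a threshold set by the previous firing pattern.

Imagine revealing about $D$ bits of each form for free. We call a comparison *open* if this information does not settle it. We choose the free information so that $u$ fixed comparisons, on different neurons, are all open with probability at most $2^{-Du}$. There are only $2^N$ firing patterns with which to set the thresholds. So the network makes only $O(N/D)$ open comparisons per round on average, no matter what it has computed so far.

We then take $D$ to be a small multiple of $n/N$ and show that $k$ reads need $\Omega(kD)$ open comparisons. If there were fewer, a small random refinement of the free information would settle the entire execution too often, and would predict $k$ random bits of $X$ too well. Together the two bounds give $tN/D=\Omega(kD)$.

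The partition we use is a form of $k$-d tree [Ben75]. The random refinement adapts the cell-sampling method from data structure lower bounds [PTW10, Lar12]. Since a single linear form may encode all of $X$, we sample how precisely to reveal each form.

### 4.2 Reduction to a Shallow Decision Tree

In this subsection, $X$ has an arbitrary distribution $\mu$. The remaining inputs $Y$, if there are any, are independent of $X$. Number the non-input neurons $1,\dots,N$, and let $\beta_j(X)$ be the contribution of $X$ to the potential of neuron $j$.

As in [LMP17], we move the randomness into the thresholds. Draw independent logistic variables $\eta_{j,r}$ with mean $0$ and scale $\lambda$, and let $j$ fire in round $r$ exactly when $\operatorname{pot}(j,r)\ge\eta_{j,r}$. This gives the correct distribution of executions. Write $\omega=(Y,\eta)$. If $s\in\{0,1\}^N$ is the firing pattern in round $r-1$, then $j$ fires in round $r$ exactly when
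$$\beta_j(X)\ge\theta_j(\omega,r,s),$$
for a function $\theta_j$ that does not involve $X$.

A *test on neuron $j$* is a predicate $\beta_j(X)\ge\theta$. A *cell* is a nonempty subset of the support of $\mu$. A test is *open* on a cell if it takes both truth values there, and *closed* otherwise. A closed test remains closed on every subcell.

To *split a cell $C$ along $j$*, let $v$ be the smallest median of $\beta_j$ under $\mu(\cdot\mid C)$. Divide $C$ according to whether $\beta_j<v$, $\beta_j=v$ or $\beta_j>v$, and discard empty pieces.

**Observation 10.** After a split along $j$, any given test on $j$ is open on at most one piece, and that piece has conditional probability at most $1/2$.

*Proof.* If $\theta\le v$, the test can be open only on the piece $\beta_j<v$. If $\theta>v$, it can be open only on the piece $\beta_j>v$. ∎

Fix an integer $D\ge1$. Starting from the support of $\mu$, split every current cell along neuron $1$, and do this $D$ times in all. Then do the same for neurons $2,\dots,N$. The resulting partition $\mathcal P_D$ has at most $3^{ND}$ cells and does not depend on $\omega$. Let $C(X)$ be the cell containing $X$.

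An execution makes $Nt$ tests. Let $q_r$ be the number made in round $r$ that are open on $C(X)$, and let $q=\sum_{r\le t}q_r$.

For fixed $\omega$ and $C\in\mathcal P_D$, executions on inputs in $C$ form a binary decision tree. The tree goes through the tests in order of round and neuron, uses the known answer for each test that is closed on $C$, and queries the others. We write $\pi(X)$ for the path taken by $X$. Its length is $|\pi(X)|=q$.

**Lemma 11 (Few Open Tests).**

(a) Any $u$ fixed tests on distinct neurons are all open on $C(X)$ with probability at most $2^{-Du}$.

(b) For every $\omega$, we have $\mathbb E_X[q]\le2Nt/D$.

*Proof.* Follow the cell containing $X$ through the construction of $\mathcal P_D$. At each of the $Du$ splits along the given neurons, $X$ must enter a piece on which the corresponding test is open. By Observation 10, this has probability at most $1/2$ given the earlier pieces. This proves (a).

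For (b), fix $\omega$ and $r$. For each $s\in\{0,1\}^N$, let $u_s(X)$ count the tests $\beta_j\ge\theta_j(\omega,r,s)$ that are open on $C(X)$. By (a),
$$\mathbb E\big[2^{Du_s}\big]\le\sum_{J\subseteq[N]}2^{D|J|}\Pr[\text{the tests indexed by }J\text{ are all open}]\le2^N.$$
Since $q_r\le\max_su_s$, summing over $s$ gives $\mathbb E[2^{Dq_r}]\le4^N$. Jensen's inequality gives $\mathbb E[q_r]\le2N/D$. Now sum over $r$. ∎

### 4.3 Lower Bound on the Number of Open Tests

From now on in this section, $X$ and $Y=(Y_1,\dots,Y_k)$ are uniform, and the network solves $k$-indexing with probability at least $2/3$. Note that $k\le N$, since the size includes the outputs.

**Lemma 12 (Many Open Tests).** If $1\le D\le n/(400N)$, then $\mathbb E[q]\ge kD/100$.

For $\Lambda\in\mathbb Z_{\ge0}^N$, refine $\mathcal P_D$ by splitting every cell $\Lambda_1$ more times along neuron $1$, then $\Lambda_2$ more times along neuron $2$, and so on. Call the result $\mathcal P_{D,\Lambda}$.

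We say that $\Lambda$ *covers* $(X,\omega)$ if every test made in this execution is closed on the cell of $\mathcal P_{D,\Lambda}$ containing $X$. In that case, by induction on rounds, all inputs in this cell have the same execution under $\omega$.

Put $\rho=2^{-1/D}$. Let $\nu$ be the distribution on $\mathbb Z_{\ge0}^N$ whose coordinates are independent and equal $a$ with probability $(1-\rho)\rho^a$.

**Lemma 13 (Random Refinement).** If $\Lambda\sim\nu$ is independent of $(X,\omega)$, then
$$\Pr[\text{the output is correct and }\Lambda\text{ covers }(X,\omega)]\ge\tfrac23\cdot2^{-9\mathbb E[q]/D}.$$

*Proof.* Given $X$, a list of tests $\pi$, and $G\in\mathbb Z_{\ge0}^N$, consider the following process. It starts at $C(X)$ and always keeps the piece containing $X$. For $j=1,\dots,N$:

1. Split along $j$ until all tests of $\pi$ on neuron $j$ are closed. Let $a_j\ge0$ be the number of splits used.
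2. Split along $j$ another $G_j$ times.

Each $a_j$ is finite, because a split reduces the number of values of $\beta_j$ on the cell unless there is only one. Let $A(X,\pi,G)=\sum_ja_j$.

*Bounding $A$.* Fix $\omega$, $G$ and $C\in\mathcal P_D$. Fix also a root-to-leaf path $\pi$ of the corresponding decision tree, with $m_j$ tests on neuron $j$. Draw $X$ from $\mu(\cdot\mid C)$, *without* conditioning on $\pi(X)=\pi$.

Given the history of the process before stage $j$, the input $X$ is distributed according to $\mu$ restricted to the current cell. Observation 10 and a union bound give $\Pr[a_j>a\mid\text{history}]\le m_j2^{-a}$. Hence
$$\mathbb E\big[2^{a_j/2}\mid\text{history}\big]\le1+(\sqrt2-1)\sum_{a\ge0}2^{a/2}m_j2^{-a}=1+\sqrt2\,m_j\le4^{m_j}.$$
Multiplying over the stages gives $\mathbb E[2^{A(X,\pi,G)/2}]\le4^{|\pi|}$.

Now let $A^*=A(X,\pi(X),G)$ be the value for the path actually taken. By Kraft's inequality,
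$$\mathbb E\big[2^{A^*/2-3q}\big]\le\sum_\pi8^{-|\pi|}\,\mathbb E\big[2^{A(X,\pi,G)/2}\big]\le\sum_\pi2^{-|\pi|}\le1.$$
Apply Jensen's inequality, and then average over $C$, $\omega$ and $G\sim\nu$. This gives
$$\mathbb E[A^*]\le6\,\mathbb E[q].\tag{2}$$

*Counting covers.* Fix $(X,\omega)$ and run the process with $\pi=\pi(X)$. Define $\Lambda(G)_j=a_j+G_j$. The process follows $X$ through exactly the splits that define $\mathcal P_{D,\Lambda(G)}$. It closes every test of $\pi(X)$, and the other tests of the execution were already closed on $C(X)$. So $\Lambda(G)$ covers $(X,\omega)$.

The map $G\mapsto\Lambda(G)$ is injective, because $a_j$ depends only on $G_1,\dots,G_{j-1}$. Also $\nu(\Lambda(G))=\rho^{A^*}\nu(G)$. Therefore
$$\Pr_{\Lambda\sim\nu}[\Lambda\text{ covers }(X,\omega)]\ge\mathbb E_{G\sim\nu}\big[2^{-A^*/D}\big].$$

Let $K$ be the event that the output is correct. Since $\Pr[K]\ge2/3$ and $A^*\ge0$, (2) gives $\mathbb E[A^*\mid K]\le9\,\mathbb E[q]$. Average the last display over $K$ and apply Jensen's inequality once more. ∎

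We also need the fact that a short description of $X$ rarely predicts $k$ random bits of it. Bounds of this type are known for random access codes [BRW08]. Appendix B proves the version we use.

**Lemma 14 (Random Access Bound).** Fix a partition of $\{0,1\}^n$ into at most $M$ cells. Any rule that sees only $Y$ and the cell containing $X$ solves $k$-indexing on uniform inputs with probability at most $M^{8k/n}(9/16)^k$.

*Proof of Lemma 12.* For fixed $\Lambda$ and $\eta$, consider the rule that runs the network on $Y$ and a fixed representative of the cell of $\mathcal P_{D,\Lambda}$ containing $X$. This rule is correct whenever the event in Lemma 13 occurs. The partition has $M\le4^{ND+\sum_j\Lambda_j}$ cells.

Put $\gamma=16k/n$, so that $2\gamma D\le32ND/n\le1$. We have
$$\mathbb E\big[2^{\Lambda_j/(2D)}\big]=\frac{1-\rho}{1-\sqrt\rho}\le2.$$
By concavity of $x\mapsto x^{2\gamma D}$, it follows that $\mathbb E[2^{\gamma\Lambda_j}]\le2^{2\gamma D}$. Thus
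$$\mathbb E\big[M^{8k/n}\big]\le2^{3\gamma ND}\le2^{0.12k}.$$
Lemmas 13 and 14 now give
$$\tfrac23\cdot2^{-9\mathbb E[q]/D}\le2^{0.12k}(9/16)^k.$$
Since $\log(16/9)>0.83$ and $\log(3/2)<0.59$, we obtain $9\,\mathbb E[q]/D\ge0.71k-0.59\ge0.12k$. ∎

*Proof of Theorem 3.* We have $t\ge1$, since the all-zero output of round $0$ is correct with probability at most $1/2$. If $N>n/400$, the theorem follows from $k\le N$. Otherwise take $D=\lfloor n/(400N)\rfloor\ge n/(800N)$. Lemmas 11 and 12 give $kD/100\le2Nt/D$. Hence
$$t\ge\frac{kD^2}{200N}=\Omega\left(\frac{kn^2}{N^3}\right).\qquad∎$$

## 5 Applications to Similarity Testing and Spike Complexity

### 5.1 Similarity Testing

We first recall a folklore protocol for comparing two independent numbers.

**Lemma 15.** Let $(X_1,X_2)$ have a finitely supported product distribution, and let $f,g$ be real functions. Alice and Bob can determine without error whether $f(X_1)$ is less than, equal to or greater than $g(X_2)$, using at most $8$ bits in expectation.

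*Proof.* Let $v$ be a median of $f(X_1)$. Each party spends two bits to say whether its number is below, equal to or above $v$. This settles the comparison unless both numbers lie strictly on the same side of $v$. By independence, that has probability at most $1/2$. Conditioned on the transcript, the distribution is still a product, so the parties can repeat with a new median. They make at most two attempts in expectation. ∎

*Proof of Theorem 5.* Apply Section 4.2 with $X=(X_1,X_2)$ and $D=\lceil\sqrt t\rceil$, using $\eta$ as the public coins. Each $\beta_j$ is the sum of a number known to Alice and a number known to Bob. Comparing it with a public value is therefore an instance of Lemma 15.

The parties find $C(X)$ with $ND$ comparisons, and then follow the decision tree with $q$ more. They now know the whole execution. By Lemma 11, the expected number of comparisons is at most
$$ND+2Nt/D\le4N\sqrt t.$$
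Before each comparison, the input distribution conditioned on the coins and the transcript is a product distribution. Applying Lemma 15 to it, each comparison has conditional expected cost at most $8$. ∎

**Fact 16 ([CR12, Theorem 2.7]).** There is a constant $\epsilon_0>0$ such that every deterministic protocol for gap Hamming that errs with probability at most $\epsilon_0$ on uniformly random inputs uses $\Omega(n)$ bits in the worst case. Inputs inside the gap do not count as errors.

*Proof of Theorem 6.* For the lower bound, apply Theorem 5 with the uniform distribution. Take the majority of a constant number of independent runs, so that the error on each input outside the gap is at most $\epsilon_0/2$. The expected cost remains $O(N\sqrt t)$. By Markov's inequality, stopping the protocol after $O(N\sqrt t)$ bits adds at most $\epsilon_0/2$ to its average error. Fixing the coins and applying Fact 16 gives $N\sqrt t=\Omega(n)$.

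For the upper bound, divide each of $X_1,X_2$ into $\ell$ buckets of $d=n/\ell$ bits. Use $\ell/d$ pairs of the decoders from Appendix A.2, with $h=1$. Assign to each pair $d$ pairs of corresponding buckets, which it decodes in $d$ successive phases. No address search is needed, since the phase counter selects the buckets.

Each pair keeps a binary counter of $\lceil\log(d^2+1)\rceil=O(d)$ bits and increments it whenever its two decoded bits differ. An increment flips a bit exactly when all lower bits are on, so it needs constant depth and $O(1)$ gates per bit. In a final step, one threshold gate compares the sum of all counters with $n/2$. The machine has $O(\ell)$ gates and takes $O(d^2)$ steps. Apply Lemma 8. ∎

### 5.2 Spike Complexity

Lemma 11(b) charged every round for all $2^N$ firing patterns. There are far fewer sparse patterns, so we can charge open tests to spikes instead.

**Lemma 17 (Open Tests Cost Spikes).** Let $S$ be the number of spikes in rounds $1,\dots,t$. If $D\ge4\log t+6\log N+4$, then
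$$\mathbb E[q]\le1+O\left(\frac{\log(2+N/D)}D\right)\mathbb E[S].$$

*Proof.* Write $H(a)=\log\binom Na$, and let $|s|$ be the number of spikes in a pattern $s$. Fix $\omega$. Call $X$ *bad* if, for some round $r\le t$ and some pattern $s$, more than $2H(|s|)/D$ of the tests $\beta_j\ge\theta_j(\omega,r,s)$ are open on $C(X)$. By Lemma 11(a),
$$\begin{aligned}\Pr[X\text{ is bad}]&\le t\sum_{a=0}^N2^{H(a)}\sum_{u>2H(a)/D}N^u2^{-Du}\\&\le t(N+1)\sum_{u\ge1}\big(N2^{-D/2}\big)^u\le4tN^22^{-D/2}.\end{aligned}$$
Since $q\le Nt$, bad inputs contribute at most $4t^2N^32^{-D/2}\le1$ to $\mathbb E[q]$.

Suppose $X$ is not bad and $q_r\ge1$. Let $a$ be the number of spikes in round $r-1$. Then $1\le q_r\le2H(a)/D$, so $a\ge1$. Put $y=eN/a$. Using $H(a)\le a\log y$ and $\log y\le2\sqrt y$, we get
$$D/2\le a\log y\le2eN/\sqrt y.$$
Thus $y\le(4eN/D)^2$, and
$$q_r\le\frac{2a\log y}D=O\left(\frac{a\log(2+N/D)}D\right).$$
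Sum over the rounds and take expectations. ∎

*Proof of Theorem 7.* Take $D=\lfloor n/(400N)\rfloor$. For a small enough $c$, the assumptions imply $D\ge200$ and the hypothesis of Lemma 17. Lemma 12 with $k=1$ gives $\mathbb E[q]-1\ge D/200$. Lemma 17 then gives
$$\mathbb E[S]=\Omega\big(D^2/\log(2+N/D)\big),$$
which is the claimed lower bound.

For the upper bound, apply Lemma 9 with $k=p=1$ and $h=\max\{1,\log(\ell/d)\}$. Both $h$ and $\log\ell$ are at most $\log n\le d$. The machine has $O(\ell)$ gates and runs for $O(d)$ steps, with $O(d/h)$ gates on in each. By Lemma 8, the SNN fires $O(d^2/h)$ spikes. Finally, $h=\Theta(\log(2+\ell^2/n))$. ∎

## A Missing Details for Implementing the Networks

### A.1 Conversion to an SNN

*Proof of Lemma 8.* We may assume $\Delta\ge2$. Insert identity gates to arrange the circuit in layers $1,\dots,\Delta$, so that each layer reads only the input and the preceding layer. Layer $1$ reads the old register, and layer $\Delta$ is the new register. This takes $O(\Delta g)$ gates. Identify the register with layer $\Delta$ to obtain a recurrent network.

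Add clock gates $c_1,\dots,c_\Delta$. Gate $c_1$ fires if some input is on and none of $c_1,\dots,c_{\Delta-1}$ fired in the previous round. Gate $c_{i+1}$ copies $c_i$. On a nonzero input, $c_i$ fires exactly in the positive rounds congruent to $i$ modulo $\Delta$.

For a large integer $W$, give each gate of layer $i$ an edge of weight $W$ from $c_i$, and raise its threshold by $W$. The gate now computes its original function in rounds just after $c_i$ fires, and is silent otherwise. By induction, layer $\Delta$ in round $\Delta\tau+1$ holds the register after $\tau$ steps. On the zero input nothing fires, which is also correct. All thresholds are now positive integers.

Replace every gate by an excitatory and an inhibitory copy with identical incoming weights. Positive edges leave the first copy and negative edges leave the second. The output neurons are the excitatory copies of the output bits.

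Double all weights and replace each threshold $\theta$ by the bias $2\theta-1$. Every potential then has absolute value at least $1$. So each neuron departs from its threshold rule with probability at most $e^{-1/\lambda}$ per round, and a union bound shows that w.h.p. none ever does.

Each gate or register bit that is on in a step accounts for $O(\Delta)$ spikes of its copies, and the clock adds two spikes per round. This gives the spike bound. ∎

### A.2 Shared Decoders

*Proof of Lemma 9.* We use $p$ decoders, each permanently assigned to $k/p$ blocks. There are $k/p$ phases, and in each phase every decoder serves one of its blocks.

**Counters.** A phase consists of one *start* step, $\log(\ell/k)$ *search* steps and $d$ *decoding* steps. The register has one bit for each phase and one for each step within a phase, and only the bits for the current phase and step are on. An initial step turns on the first bit of each counter, together with a flag that prevents this from happening again. The counters need $O(\ell)$ gates, of which $O(1)$ are on at a time. Let $\sigma_i$ be the counter bit for decoding step $i\in\{0,\dots,d-1\}$.

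**Bucket Selection.** Each block has a complete binary tree whose leaves are its $\ell/k$ buckets, with one register bit per node. We call a bit that is on a *token*. The start step clears old tokens and puts a token on the root of each block being served.

In a search step, the token of block $a$ moves to its right child if $Y_a$ is at least the first address below that child, and to its left child otherwise. The value of $Y_a$ is a linear form with nonnegative weights on the address bits. So one gate per node tests both that the token is present and that the inequality holds, and one more gate handles the move to the left. A token that reaches a leaf stays there until the next start step. The trees use $O(\ell)$ gates in total.

**Successive Decoding.** Divide the positions $0,\dots,d-1$ into $\lceil d/h\rceil$ consecutive groups of length at most $h$. For each group and each nonempty string $v$ no longer than the group, the decoder has one memory bit. We maintain the invariant that this bit is on exactly when $v$ is the part of the group decoded so far. In decoding step $i$, the number $U_i$ then equals a fixed linear function $U$ of the memory bits.

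The reader of a bucket is on if the bucket has the token, the current step is a decoding step, and
$$V-U-\sum_i2^{d-1-i}\sigma_i\ge0.$$
Its weights on input bits are nonnegative. By (1), the OR of a decoder's readers equals $x_i$ in decoding step $i$.

The memory bit for $v$ is on in the next step in either of two cases:

1. The current step decodes the last position covered by $v$, the decoded bit equals the last symbol of $v$, and either $|v|=1$ or the bit for $v$ without its last symbol is on.
2. The string $v$ fills its group, its bit is already on, and the current step is not a start step.

These rules preserve the invariant and clear the memory between phases. They use $O(1)$ gates per memory bit, hence $O(2^hd/h)$ gates per decoder.

**Output.** Consider a bucket whose first address within block $a$ is $o$. Two gates, enabled only during decoding steps in which the bucket has the token, test whether $Y_a-o-\sum_i i\sigma_i$ is at least $0$ and at least $1$. If the first is on and the second is off, the requested position is being decoded. If the bucket's reader is also on, we turn on the $a$-th output bit, which then stays on.

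The circuit has constant depth, and the gate and step counts are as claimed. When $k=1$, at most $\lceil d/h\rceil$ memory bits are on, each accounting for $O(1)$ active gates. Only $O(1)$ other gates are on. ∎

### A.3 Unrestricted Addresses

Arbitrary addresses might all belong to one decoder. As in shared-memory simulations [UW87], we avoid this by assigning each bucket to several decoders. Let $p=\ell/d\le k$ and $R=\log\ell+2$.

**Assigning Buckets.** There are maps $f_1,\dots,f_R:[\ell]\to[16p]$ such that every set $B$ of at most $p$ buckets has $|f_i(B)|\ge|B|/2$ for some $i$.

To see this, choose the maps independently at random and fix $B$ of size $s\ge1$. Under one map, each bucket of $B$ collides with an earlier one with conditional probability at most $1/16$. So the map fails on $B$ with probability at most $2^s16^{-s/2}=2^{-s}$. The probability that all maps fail on some $B$ is at most $\sum_{s\ge1}\ell^s2^{-Rs}<1$.

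For each pair $(i,v)\in[R]\times[16p]$, create a decoder with $h=1$. Give it its own reader and token bit for each bucket in $f_i^{-1}(v)$. This takes $O(R(\ell+pd))=O(\ell\log n)$ gates.

**Scheduling.** Process the addresses in $k/p$ batches of $p$. For each batch, mark the buckets it addresses and perform $\log p+1$ passes.

In a pass, every decoder selects its first marked bucket, if it has one. All selected buckets are unmarked and decoded in $d$ steps. By the choice of the maps, each pass at least halves the number of marked buckets, so all of them are eventually decoded. The total number of steps is $O((k/p)\,d\log n)$.

In decoding step $i$, let the *flag* of a bucket be the OR of its readers. We permanently turn on every output whose address has offset $i$ in a bucket whose flag is on. A flag is on only when that bit of the bucket is $1$, and every addressed bucket is decoded at some point. So all outputs are correct at the end.

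**Routing.** Marking buckets and looking up flags are concurrent writes and reads between at most $\ell$ addresses and $\ell$ locations. Each has a Boolean circuit of size $\ell\operatorname{polylog}n$ and depth $\operatorname{polylog}n$. The circuit sorts the address and location records by bucket using Batcher's network [Bat68], computes an OR within each run of equal keys using prefix circuits, and sorts the records back.

We first copy the $k\log n$ address bits into identity gates, so that all weights on inputs remain nonnegative. Lemma 8 with $\Delta=\operatorname{polylog}n$ now completes the proof of Theorem 2. ∎

## B Missing Proof for the Lower Bound

We use the moment method from [IK10, CGLQ20], which replaces advice by many independent queries.

*Proof of Lemma 14.* For each cell $C$ and every $X\in\{0,1\}^n$, whether or not $X\in C$, let $g_C(X)$ be the probability over $Y$ that the rule's answer on $(C,Y)$ is correct for $X$. Put $L=\lceil n/(8k)\rceil$.

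The moment $\mathbb E_X[g_C(X)^L]$ is the probability that the answers to $L$ independent address vectors are all correct. Given the addresses, this event prescribes $X$ at every position queried. So its probability is at most $2^{-Z}$, where $Z$ is the number of distinct positions queried.

Reveal the $kL$ addresses one at a time. Each repeats an earlier position with conditional probability at most $(L-1)k/n\le1/8$. Therefore
$$\mathbb E_X\big[g_C(X)^L\big]\le\mathbb E\big[2^{-Z}\big]\le\left(\tfrac18+\tfrac78\cdot\tfrac12\right)^{kL}=(9/16)^{kL}.$$
The success probability of the rule is at most
$$\mathbb E_X\Big[\max_Cg_C(X)\Big]\le\Big(\sum_C\mathbb E_X\big[g_C(X)^L\big]\Big)^{1/L}\le M^{1/L}(9/16)^k\le M^{8k/n}(9/16)^k.\qquad∎$$
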